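# How Many Regimes Can Replace One Factor? A Sharp Threshold for High Dimensional Gaussian Factor Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regime switching in factor loadings can always be rewritten as extra factors. This paper finds the cost of the reverse substitution. The benchmark has constant loadings, $d\ge2$ strong stationary Gaussian factors with summable autocovariances and nonsingular spectrum, and i.i.d. standard normal errors. A competitor has the same errors, $J$ regimes and at most $d-1$ factors in each. Its factors and states are otherwise unrestricted. As $N,T\to\infty$ at any relative rate, the smallest total variation distance between the two samples drops from one to zero at

$$J^*=\frac{\sqrt N\,\log T}{2\sqrt2\;\mathrm{AGM}(v_1^{-1/2},v_2^{-1/2})}.$$

Here $v_1,v_2$ are the strengths of the two weakest factors and AGM is the arithmetic-geometric mean. Above this threshold, no estimator of the number of regimes or factors is uniformly consistent. If $\sqrt N\le T^\alpha$ with $\alpha<1$, a test that does not know the loadings separates the two models for $J\le(1-\alpha-\varepsilon)J^*$. By comparison, in a two factor example, the equal-weight version of the criterion of Urga and Wang, with their suggested penalty, already fails with $o(\min\{N,T\}^{1/8})$ regimes.

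## 1 Introduction

Loading instability and the number of factors are hard to separate, because a model with switching loadings also has a representation with constant loadings and more factors. Breitung and Eickmeier (2011) discuss this for structural breaks, and Barigozzi and Massacci (2025) use it to estimate a model with two Markov regimes. Liu and Chen (2016) and Urga and Wang (2024) estimate regime specific loadings directly.

Urga and Wang also resolve the ambiguity. Their Theorem 7 shows that a penalized quasi-likelihood recovers both the number of regimes and the number of factors in each, without a model for the states. The number of regimes is bounded by a fixed $\bar J$. We know of no result on how fast this bound could grow, for their criterion or for any other.

This paper shows that enough regimes can imitate a factor, and determines how many are needed when that factor is Gaussian. We construct a switching model with $d-1$ factors whose entire sample is asymptotically indistinguishable from that of a model with $d$ factors and no switching. It uses $(1+\varepsilon)J^*$ regimes. We then prove that $(1-\varepsilon)J^*$ regimes never suffice, whatever their loadings and whatever the joint law of their factors and states. With i.i.d. Gaussian errors the two results match, including the constant. The threshold does not depend on the serial correlation of the factors or on any but the two weakest of them.

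Three further results use the same Gaussian benchmark.

- Replacing $k$ factors takes of order $(\sqrt N\log T)^k$ regimes when $\log N=O(\log T)$.
- When $\sqrt N\le T^\alpha$ with $\alpha<1$, a single test with unknown loadings separates the benchmark from all competitors with serially independent errors and up to a constant multiple of $J^*$ regimes.
- For $d=2$, the equal-weight criterion of Urga and Wang fails with $o(\min\{N,T\}^{1/6})$ regimes under every admissible penalty.

The closest mathematical work concerns scalar Gaussian mixtures. Following Wu and Verdú (2010), Ma, Wu and Yang (2024) show that of order $\sigma\log(1/\epsilon)$ atoms are necessary and sufficient to imitate $\sigma^2$-subgaussian mixing laws to accuracy $\epsilon$. This suggests the order $\sqrt N\log T$. Their bounds match up to constant factors, and their converse uses the low rank of a trigonometric moment matrix. A regime is a whole subspace carrying an arbitrary distribution, so their bounds do not apply here. Our sharp constant does not settle theirs either. Nokleby, Rodrigues and Calderbank (2015) study a different count, the number of known subspaces among which one noisy observation can be classified.

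Our proofs borrow several ideas. Vidal, Ma and Sastry (2005) describe unions of subspaces by vanishing polynomials. Ortega-Moreno (2021), Zhao (2022) and Glazyrin, Karasev and Polyanskii (2021) find a point far from a zero set by maximizing a polynomial. Stefanski (1989) removes Gaussian noise by adding imaginary noise. We also use Fekete points, a Bernstein–Walsh argument and the classical analysis of the trapezoidal rule (Trefethen and Weideman, 2014). The main new ingredient is a weight function under which the polynomial argument matches the construction exactly, for unequal factor strengths and in every dimension.

Section 2 presents the models and the example. Section 3 gives the assumptions and the threshold. Section 4 turns to model selection, and Section 5 concludes. The proofs are in the appendix.

Limits are taken as $N,T\to\infty$ jointly, and $L=\log T$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm and $\mathrm{TV}(P,P')=\sup_B|P(B)-P'(B)|$. The density of $N(0,\Sigma)$ is $\varphi_\Sigma$, with $\varphi_\lambda=\varphi_{\lambda I}$ and $\varphi=\varphi_1$. The constant $C$ may change between uses but does not depend on $N$, $T$ or $J$. An event holds "w.p.a.1" if its probability tends to one.

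## 2 The Models and the Example

### 2.1 Two specifications

The benchmark has no switching:

$$x_t=\Lambda^0f_t^0+e_t,\qquad t=1,\dots,T,\tag{1}$$

where $\Lambda^0$ is $N\times d$ and $d\ge2$ is fixed. Its sample has law $P_0$. We use the principal components normalization

$$\Lambda^{0\prime}\Lambda^0=NI_d,\qquad \mathrm{Var}(f_t^0)=V=\mathrm{diag}(v_1,\dots,v_d),\qquad 0<v_1\le\dots\le v_d,\tag{2}$$

and put $U=\Lambda^0/\sqrt N$.

The competitor is the switching model

$$x_t=\Lambda_jf_t+e_t\quad\text{if }z_t=j,\qquad j=1,\dots,J.\tag{3}$$

Let $\mathcal M(J,r)$ be the set of sample laws generated by (3) under the following conditions. Each $\Lambda_j$ is nonrandom and has at most $r$ columns. The process $(f_t,z_t)$ is arbitrary. The errors are independent of it and form a centred Gaussian array whose $NT\times NT$ covariance matrix has spectral norm at most one.

Let $\mathcal M_{\rm ind}(J,r)$ be the subset in which the vectors $e_t$ are i.i.d. over time. Errors are called *spherical* if the $e_{it}$ are i.i.d. $N(0,1)$.

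### 2.2 A fan of regimes

Let $A=\mathrm{AGM}(v_1^{-1/2},v_2^{-1/2})$, so that $J^*=\sqrt NL/(2\sqrt2A)$. Define

$$u(\theta)=(\cos\theta,\sin\theta)',\qquad \ell(\theta)=(v_1^{-1}\cos^2\theta+v_2^{-1}\sin^2\theta)^{1/2}.$$

Gauss's formula for the arithmetic-geometric mean (Borwein and Borwein, 1987, Chapter 1) states that

$$\frac1A=\frac1\pi\int_0^\pi\frac{d\theta}{\ell(\theta)}=\frac1\pi\int_0^\infty\frac{ds}{\sqrt{s(s+v_1^{-1})(s+v_2^{-1})}}.\tag{4}$$

Let $\theta(s)$ solve $\dot\theta=\ell(\theta)/A$ with $\theta(0)=0$. By (4), $\theta(s+\pi)=\theta(s)+\pi$. Put $\theta_j=\theta(j\pi/J)$ and $\ell_j=\ell(\theta_j)$. Regime $j$ of the example merges the first two columns of $\Lambda^0$:

$$\Lambda_j=(\Lambda^0_{\cdot1}\cos\theta_j+\Lambda^0_{\cdot2}\sin\theta_j,\ \Lambda^0_{\cdot3},\dots,\Lambda^0_{\cdot d}).\tag{5}$$

Its probability is proportional to $1/\ell_j$. Given $z_t=j$, the $d-1$ factors are independent. The first has density $\frac12\ell_j^2|\rho|e^{-\ell_j^2\rho^2/2}$ on $\mathbb R$, and the others are $N(0,v_3),\dots,N(0,v_d)$.

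Appendix A constructs a stationary ergodic process $(f_t,z_t)$ with this marginal law. The process is i.i.d. when $f_t^0$ is. We write $P_J$ for the resulting sample law with spherical errors.

**Remark 1.** Suppose $f_t^0$ is i.i.d. and the rows of $\Lambda^0$ are bounded. Then for every fixed $J\ge2$ the example meets the conditions of Theorem 7 of Urga and Wang. The factors are strong, and their densities and moments are bounded uniformly in $J$. What shrinks is the probability of each regime and the angle between neighbouring regimes, both of order $1/J$. The example does not satisfy their period by period separation condition, Assumption 2(2), which their Theorem 7 does not use.

## 3 Asymptotic Results

### 3.1 Assumptions

The assumptions concern only the benchmark.

**Assumption 1.** The process $f_t^0$ is centred, stationary and Gaussian, and its law does not depend on $(N,T)$. Its autocovariances are absolutely summable, and its spectral density is positive definite at every frequency.

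**Assumption 2.** The loadings are nonrandom and (2) holds.

**Assumption 3.** The errors are independent of the factors. They form a centred Gaussian array whose covariance matrix has spectral norm at most one.

Assumption 1 covers stable Gaussian VARs with nonsingular innovations. Assumption 3 allows cross-sectional dependence, serial dependence and heteroscedasticity. The bound of one fixes the unit of measurement.

### 3.2 Results

**Regimes can replace a factor above the threshold**

**Theorem 1.** *Let Assumptions 1–3 hold with spherical errors, and fix $\varepsilon>0$. If $J\ge(1+\varepsilon)J^*$, then the law $P_J\in\mathcal M_{\rm ind}(J,d-1)$ satisfies $\mathrm{TV}(P_J,P_0)\to0$.*

**No switching model does so below the threshold**

**Theorem 2.** *Let Assumptions 1–3 hold, and fix $\varepsilon\in(0,1)$. If $J\le(1-\varepsilon)J^*$, then*

$$\inf_{P\in\mathcal M(J,d-1)}\mathrm{TV}(P,P_0)\to1.$$

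Neither theorem restricts the relative size of $N$ and $T$. The regimes of the fan share $d-2$ loading columns, and Theorem 2 shows that no other arrangement saves a fixed fraction of them.

A heuristic calculation explains the constant. At Mahalanobis distance $\rho$ from the origin, the fan leaves a ripple of frequency $2JA/(\rho\sqrt N)$ in the density of the common component. The errors multiply its squared amplitude by $\exp\{-4J^2A^2/(N\rho^2)\}$, and about $Te^{-\rho^2/2}$ observations reach that distance. The product of these two quantities has maximum $T\exp(-2\sqrt2JA/\sqrt N)$, which equals one at $J^*$. There the maximizer is $\rho^2=\log T$, so the evidence comes from roughly the $\sqrt T$ most extreme periods.

The threshold can be small. With $N=100$, $T=300$ and $v_1=v_2=0.1$, the asymptotic formula gives $J^*\approx6.4$.

**Remark 2.** Adding the same independent noise to two models cannot increase their distance. Hence Theorem 1 extends to errors that are the sum of a spherical array and any independent array. Suppose in particular that both models have the same Gaussian errors, with covariance eigenvalues in $[\underline\sigma^2,\bar\sigma^2]$. After rescaling, imitation is possible with $(1+\varepsilon)J^*/\underline\sigma$ regimes and impossible with $(1-\varepsilon)J^*/\bar\sigma$.

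**Replacing several factors**

**Theorem 3.** *Let Assumptions 1–3 hold and let $1\le k\le d-1$. There is a constant $C_0$ with the following properties.*

*(1) If $J\le C_0^{-1}(\sqrt N\log T)^k$, then $\inf_{P\in\mathcal M(J,d-k)}\mathrm{TV}(P,P_0)\to1$.*

*(2) If the errors are spherical and $J\ge C_0(\sqrt N\log(NT))^k$, then this infimum tends to zero.*

The two bounds have the same order when $\log N=O(\log T)$.

## 4 Limits on Determining the Numbers of Factors and Regimes

**Corollary 1.** *Under the conditions of Theorem 1, every estimator $\hat J$ of the number of regimes and every estimator $\hat r$ of the largest number of factors in a regime satisfy*

$$P_0(\hat J\ne1)+P_J(\hat J=1)\to1,\qquad P_0(\hat r\ne d)+P_J(\hat r=d)\to1.$$

This follows because each sum differs from one by at most $\mathrm{TV}(P_J,P_0)$. A method that correctly finds no switching under the benchmark must also find none in a model with $(1+\varepsilon)J^*$ regimes.

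The test behind Theorem 2 knows both sets of loadings. The next theorem removes this knowledge.

**Theorem 4.** *Let Assumptions 1–3 hold. Fix $\alpha,\varepsilon>0$ with $\alpha+\varepsilon<1$, and suppose that $\sqrt N\le T^\alpha$ and $J\le(1-\alpha-\varepsilon)J^*$. There is a randomized test, using only the data and $(d,J,\alpha,\varepsilon)$, whose rejection probability tends to zero uniformly over $\mathcal M_{\rm ind}(J,d-1)$ and tends to one under $P_0$.*

Thus, with spherical errors and $\sqrt N\le T^\alpha$, the order $\sqrt N\log T$ remains the limit for this testing problem when the parameters are unknown. If $\log N=o(\log T)$, then $\alpha$ can be arbitrarily small and the constant is attained too. We do not determine the best constant for unknown loadings in other cases. The test searches over exponentially many arrangements and is not meant as a practical algorithm.

Now consider the criterion of Urga and Wang. Over $J\le\bar J$ and $r_j\le\bar r$, it maximizes

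$$PC(r_1,\dots,r_J)=\frac{\hat l(r_1,\dots,r_J)}{NT}-\sum_{j=1}^Jg^{b(r_j)}.$$

Here $g\to0$, $g\min\{\sqrt N,\sqrt T\}\to\infty$, and $b$ is positive and strictly decreasing with $b(1)=1$. They suggest $b(r)=1/r$. We take the version of their quasi-likelihood with unit error variance and equal regime weights:

$$\hat l(r_1,\dots,r_J)=\sup_{\Lambda_1,\dots,\Lambda_J}\sum_t\log\Big\{\frac1J\sum_j\varphi_{\Lambda_j\Lambda_j'+I_N}(x_t)\Big\}.$$

**Proposition 1.** *Let Assumptions 1–3 hold with $d=2$ and spherical errors, and let $\bar r\ge2$. Put $\beta=\min\{b(2)/2,\,1-b(2)\}$. There is a constant $C_0$ such that the following holds whenever $\bar J\ge C_0g^{-\beta}$.*

*(1) If $b(2)<2/3$, the criterion selects a wrong specification under $P_0$ w.p.a.1.*

*(2) If $b(2)\ge2/3$, it selects a wrong specification under $P_J$ w.p.a.1, where $J=\lceil2g^{-\beta}\rceil\le\bar J$.*

Since $\beta\le1/3$, we always have $g^{-\beta}=o(\min\{N,T\}^{1/6})$. For $b(r)=1/r$ it is $o(\min\{N,T\}^{1/8})$. This does not contradict their theorem, in which $\bar J$ is fixed. It shows that retuning the penalty cannot bring this criterion near the limit.

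## 5 Conclusions

In a Gaussian model with strong factors and spherical errors, one factor can be replaced by regime switching with $(1+\varepsilon)J^*$ regimes and not with $(1-\varepsilon)J^*$. This bounds every uniform extension of joint regime and factor selection that leaves the states and the angles between regimes unrestricted.

Three questions remain open. One is the best constant for unknown loadings when $N$ and $T$ are comparable. Another is whether a fast algorithm reaches the order $J^*$. The last is how the threshold changes if regimes must last for several periods, a restriction that our example does not impose.

## References

Barigozzi, M. and Massacci, D. (2025). Modelling large dimensional datasets with Markov switching factor models. *Journal of Econometrics*. arXiv:2210.09828.

Borwein, J. M. and Borwein, P. B. (1987). *Pi and the AGM*. Wiley.

Breitung, J. and Eickmeier, S. (2011). Testing for structural breaks in dynamic factor models. *Journal of Econometrics* 163.

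Glazyrin, A., Karasev, R. and Polyanskii, A. (2021). Covering by planks and avoiding zeros of polynomials. arXiv:2112.05382.

Kolmogorov, A. N. and Rozanov, Y. A. (1960). On strong mixing conditions for stationary Gaussian processes. *Theory of Probability and Its Applications* 5.

Liu, X. and Chen, R. (2016). Regime-switching factor models for high-dimensional time series. *Statistica Sinica* 26.

Ma, Y., Wu, Y. and Yang, P. (2024). On the best approximation by finite Gaussian mixtures. arXiv:2404.08913.

Nokleby, M., Rodrigues, M. and Calderbank, R. (2015). Discrimination on the Grassmann manifold: fundamental limits of subspace classifiers. *IEEE Transactions on Information Theory* 61.

Ortega-Moreno, O. (2021). An optimal plank theorem. *Proceedings of the American Mathematical Society* 149.

Stefanski, L. A. (1989). Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. *Communications in Statistics: Theory and Methods* 18.

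Trefethen, L. N. and Weideman, J. A. C. (2014). The exponentially convergent trapezoidal rule. *SIAM Review* 56.

Urga, G. and Wang, F. (2024). Estimation and inference for high dimensional factor model with regime switching. *Journal of Econometrics* 241. First posted on arXiv in 2022.

Vidal, R., Ma, Y. and Sastry, S. (2005). Generalized principal component analysis (GPCA). *IEEE Transactions on Pattern Analysis and Machine Intelligence* 27.

Wu, Y. and Verdú, S. (2010). The impact of constellation cardinality on Gaussian channel capacity. *48th Allerton Conference*.

Zhao, Y. (2022). Exploring a planet, revisited. *American Mathematical Monthly* 129.

# APPENDIX

By Assumption 1, there is $\lambda>0$ such that the spectral density of $f^0$ minus $\lambda I_d/(2\pi)$ is everywhere positive definite. We may therefore write

$$f_t^0=h_t+\xi_t,$$

where the $\xi_t$ are i.i.d. $N(0,\lambda I_d)$ and $h$ is an independent centred stationary Gaussian process. The process $h$ has summable autocovariances and nonsingular variance $V-\lambda I_d$.

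Let $E$ be the $T\times N$ error matrix. For spherical errors, the standard bound is $\mathbb E\|E\|\le\sqrt N+\sqrt T$. It extends to Assumption 3 by Jensen's inequality, because adding an independent centred Gaussian array makes the errors spherical.

## A Details for Theorem 1

Let $1\le k\le d-1$. Let $\nu$ be a nonzero measure on $\mathbb R^{k+1}$ that is finite on bounded sets and satisfies $\nu(aB)=a^{k+1}\nu(B)$ for $a>0$. Let $\bar\nu$ be its product with Lebesgue measure on the remaining $d-k-1$ coordinates. Define

$$D(\mu)=\int\varphi(x-\mu)\,\nu(dx)-1.$$

Given $h$, draw $w_t$ independently from the probability measure proportional to $\varphi_\lambda(w-h_t)\bar\nu(dw)$. Let $P_\nu$ be the law of the sample $x_t=\Lambda^0w_t+e_t$ with spherical errors.

Put $\tau=(N+1/\lambda)^{-1/2}$. Under $P_0$ with spherical errors, the conditional law of $f_t^0$ given $(h_t,x_t)$ is $N(\hat f_t,\tau^2I_d)$, where $\hat f_t$ is the conditional mean. Let $\hat\mu_t$ consist of the first $k+1$ coordinates of $\hat f_t/\tau$.

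**Lemma 1.** *With spherical errors, $\mathrm{TV}(P_\nu,P_0)^2\le4T\,\mathbb E_0D(\hat\mu_1)^2$.*

**Proof.** The part of $x_t$ orthogonal to $\Lambda^0$ has the same law in both models and is independent of the rest. It suffices to compare the vectors $y_t=\Lambda^{0\prime}x_t/N$, which are independent given $h$ in both models.

Let $p_t$ be the conditional density of $y_t$ under $P_0$. Bayes' formula gives

$$\varphi_\lambda(w-h_t)\varphi_{1/N}(y_t-w)=p_t(y_t)\varphi_{\tau^2}(w-\hat f_t).$$

Integrate against $\bar\nu$ and use the scaling of $\nu$. The conditional density $q_t$ under $P_\nu$ is then proportional to $\tilde q_t=p_t\{1+D(\hat\mu_t)\}$.

Since $|\sqrt{1+D}-1|\le|D|$, we have $\|\sqrt{\tilde q_t}-\sqrt{p_t}\|_2^2\le\mathbb E_0[D(\hat\mu_t)^2\mid h]$. Normalizing at most doubles this distance, because

$$\|\sqrt{q_t}-\sqrt{\tilde q_t}\|_2=\big|1-\|\sqrt{\tilde q_t}\|_2\big|\le\|\sqrt{\tilde q_t}-\sqrt{p_t}\|_2.$$

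The squared total variation between two product laws is at most $\sum_t\|\sqrt{q_t}-\sqrt{p_t}\|_2^2$. Averaging over $h$ proves the lemma. ∎

For the fan, take $k=1$ and define $\nu$ by

$$\int F\,d\nu=\frac\pi J\sum_{j=1}^J\dot\theta(j\pi/J)\int_{\mathbb R}F(\rho u(\theta_j))|\rho|\,d\rho.\tag{6}$$

Write $K=\mathrm{diag}(v_1^{-1},v_2^{-1})$.

**Lemma 2.** *For every $\kappa>1$ there is $a_0>0$ such that, for the measure (6), all $J$, all $\mu$ and all $a\in(0,a_0]$,*

$$|D(\mu)|\le\frac4{e^{2Ja}-1}\int_{\mathbb R^2}\varphi(x-\mu)\exp\Big(\frac{\kappa a^2}{2A^2}x'Kx\Big)dx.$$

**Proof.** The function $\theta(s)-s$ is real analytic and periodic, so it extends holomorphically to a strip around the real axis. Extend $\varphi$ by $\varphi(\zeta)=(2\pi)^{-1}e^{-\zeta'\zeta/2}$, without conjugation. Since $u'u=1$ also at complex angles,

$$\Phi(s)=\dot\theta(s)\int_{\mathbb R}\varphi(\rho u(\theta(s))-\mu)|\rho|\,d\rho$$

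is holomorphic and $\pi$-periodic in the strip.

Let $\Phi_n=\int_0^\pi\Phi(s)e^{2ins}ds$. Polar coordinates give $\Phi_0=1$, and (6) gives $D(\mu)=\sum_{n\ne0}\Phi_{nJ}$. Shift the contour upward by $a$ for $n>0$, and use $\Phi_{-n}=\overline{\Phi_n}$. This yields

$$|D(\mu)|\le\frac2{e^{2Ja}-1}\int_0^\pi|\Phi(s+ia)|\,ds.$$

Write $\theta(s+ia)=\vartheta(s)+i\beta(s)$. Uniformly in $s$, we have $\vartheta=\theta+O(a^2)$, $\beta=a\dot\theta+O(a^3)$ and $\dot\vartheta(s)=\mathrm{Re}\,\dot\theta(s+ia)$. For small $a$, therefore, $\vartheta$ is increasing, it advances by $\pi$ over a period, and

$$|\dot\theta(s+ia)|\le2\dot\vartheta(s),\qquad \beta^2\le\kappa a^2\ell(\vartheta)^2/A^2.$$

Now $u(\vartheta+i\beta)=u(\vartheta)\cosh\beta+iu(\vartheta+\pi/2)\sinh\beta$. With $x=\rho u(\vartheta)\cosh\beta$, it follows that

$$|\varphi(\rho u(\vartheta+i\beta)-\mu)|=\varphi(x-\mu)e^{|x|^2\tanh^2\beta/2}\le\varphi(x-\mu)\exp\Big(\frac{\kappa a^2}{2A^2}x'Kx\Big).$$

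Finally, $|\rho|\,d\rho\,\dot\vartheta\,ds=dx/\cosh^2\beta\le dx$. Integrating proves the bound. ∎

**Proof of Theorem 1.**

Step (1): the distance to $P_\nu$. Fix $\kappa\in(1,1+\varepsilon)$ and take $a=A\tau/(\sqrt2\kappa)$, which tends to zero. Let $\bar f$ denote the first two coordinates of $f_1^0$. At $\mu=\hat\mu_1$, the integral in Lemma 2 equals

$$\mathbb E_0\big[\exp\{\bar f'K\bar f/(4\kappa)\}\mid h_1,x_1\big].$$

The variable $\bar f'K\bar f$ is $\chi_2^2$, so Jensen's inequality gives

$$\mathbb E_0D(\hat\mu_1)^2\le\frac{16}{(e^{2Ja}-1)^2}\cdot\frac\kappa{\kappa-1}.$$

Since $4Ja\ge\{(1+\varepsilon)/\kappa-o(1)\}L$, the right side is $o(1/T)$. Lemma 1 gives $\mathrm{TV}(P_\nu,P_0)\to0$.

Step (2): the marginal law. Let $n(h_t)=\int\varphi_\lambda(w-h_t)\bar\nu(dw)$. Then $n(h_t)-1$ is $D$ evaluated at the first two coordinates of $h_t/\sqrt\lambda$. Lemma 2 with a fixed small $a$ gives $\mathbb E|n(h_t)-1|\le Ce^{-J/C}$.

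The $\bar\nu$-density of $w_t$ is $\mathbb E[\varphi_\lambda(w-h_t)/n(h_t)]$, whereas $\mathbb E\varphi_\lambda(w-h_t)=\varphi_V(w)$. These two functions differ in $L^1(\bar\nu)$ by at most $\mathbb E|n(h_t)-1|$. So the law of $w_t$ is within $Ce^{-J/C}$ of the probability measure proportional to $\varphi_V\bar\nu$.

Apply a maximal coupling independently in each period, so that $w_t$ has exactly the latter law. The sample changes with probability at most $CTe^{-J/C}$, which tends to zero because $J/L\to\infty$.

Almost surely, the first two coordinates of $w_t$ equal $\rho_tu(\theta_j)$ for a unique $j$. Set $z_t=j$ and $f_t=(\rho_t,w_{3t},\dots,w_{dt})'$. This defines $P_J$ for every $J$, and (6) shows that it has the loadings and marginal law of Section 2.2. The pair $(f_t,z_t)$ is a fixed function of $h_t$ and an i.i.d. randomizer. It is therefore stationary and ergodic, and it is i.i.d. when $f_t^0$ is. ∎

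## B Details for Theorem 2

For $s\ge0$ let $G_s(y)=y'(V^{-1}+sI_d)y$. By (4),

$$\varpi(ds)=\frac{A\,ds}{\pi\sqrt{s(s+v_1^{-1})(s+v_2^{-1})}}$$

is a probability measure on $(0,\infty)$. Define the weight

$$W(y)=\frac12\int\log\frac{G_s(y)}{1+s}\,\varpi(ds).$$

It is smooth away from zero. It also satisfies $|W(y)-\log|y||\le C$ and $W(Ry)=W(y)+\log R$ for $R>0$.

A *form* means a real homogeneous polynomial. For a form $p$ of degree $m$ and a real point $c\ne0$, define the entire function

$$F_{p,c}(\zeta)=p(c+\zeta)\exp\{-mW(c)-m\nabla W(c)'\zeta\},\qquad\zeta\in\mathbb C^d.$$

**Lemma 3.** *Suppose $|p|\le e^{mW}$ on $\mathbb R^d\setminus\{0\}$ and $G_0(c)=R^2$. Then for all $a,b\in\mathbb R^d$,*

$$\log|F_{p,c}(a+ib)|\le\frac{mA}R|b|+\frac{Cm}{R^2}(|a|^2+|b|^2).$$

**Proof.** By homogeneity we may take $R=1$. Every polynomial $q$ in one variable satisfies the Poisson inequality

$$\log|q(i)|\le\int_{\mathbb R}\log|q(t)|\frac{dt}{\pi(1+t^2)},$$

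with equality if $q$ has no zero in the open upper half-plane.

Let $y,b$ be linearly independent, and let $\Delta_s$ be their Gram determinant for the quadratic form $G_s$. For real $t$ we have $G_s(y+tb)=G_s(b)|t-t_s|^2$, where $|t_s|^2=G_s(y)/G_s(b)$ and $\mathrm{Im}\,t_s=-\sqrt{\Delta_s}/G_s(b)$. Apply the inequality to $p(y+tb)$ and the equality to $t-t_s$. This gives

$$\frac1m\log|p(y+ib)|\le\frac12\int\log\frac{G_s(y)+G_s(b)+2\sqrt{\Delta_s}}{1+s}\,\varpi(ds).\tag{7}$$

By continuity, (7) holds for all $(y,b)\ne(0,0)$.

The two largest eigenvalues of $V^{-1}$ are $v_1^{-1}$ and $v_2^{-1}$. Hence

$$\Delta_s\le(s+v_1^{-1})(s+v_2^{-1})|y|^2|b|^2,$$

and for $y\neq0$,

$$\int\frac{\sqrt{\Delta_s}}{G_s(y)}\varpi(ds)\le\frac{A|y||b|}\pi\int_0^\infty\frac{ds}{\sqrt s\,(G_0(y)+s|y|^2)}=\frac{A|b|}{\sqrt{G_0(y)}}.$$

Using $\log(1+x)\le x$, the right side of (7) is at most

$$W(y)+A|b|/\sqrt{G_0(y)}+C|b|^2/|y|^2.$$

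Put $y=c+a$. If $|a|\le|c|/2$, Taylor expansion at $c$ gives the lemma. Otherwise $|a|\ge1/C$. In that case the right side of (7) is at most $C+\log(|y|+|b|)\le C(|a|^2+|b|^2)$, and $|W(c)+\nabla W(c)'a|\le C|a|^2$. The lemma follows again. ∎

**Lemma 4.** *Let $\mathcal V$ be an $n$-dimensional space of forms of degree $m\geq1$. There are $p_1,\dots,p_n\in\mathcal V$ and points $c_1,\dots,c_n$ with $G_0(c_i)=1$ such that*

$$|p_i|\le e^{mW},\qquad p_i(c_i)=e^{mW(c_i)},\qquad|c_i-c_k|\ge\frac1{Cm}\quad(i\ne k).$$

**Proof.** Take a basis $q_1,\dots,q_n$ of $\mathcal V$. Choose the $c_k$ on the ellipsoid $G_0=1$ to maximize the modulus of $\det[q_l(c_k)e^{-mW(c_k)}]$. The maximum is positive by linear independence.

Replace $c_i$ by $y$ in this determinant and divide by its original value. The result has the form $p_i(y)e^{-mW(y)}$ with $p_i\in\mathcal V$. Its modulus is at most one on the ellipsoid, and hence for all $y\neq0$. It equals one at $c_i$ and zero at the other $c_k$.

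By Lemma 3, $|F_{p_i,c_i}|\le C$ on the complex ball $|\zeta|\le1/m$. Also $F_{p_i,c_i}(0)=1$. Cauchy's estimate shows that this function has no zero with $|\zeta|<1/(Cm)$, which gives the separation. ∎

Fix $\gamma,\delta,c_0>0$ with $\gamma+\delta<1$, and let $m=\lfloor\gamma J^*\rfloor$. Call $S\subset\mathbb R^d$ *thin* if the forms of degree $m$ that vanish on $S$ make up a space of dimension at least $c_0m^{d-1}$. Below, $Z$ and $\tilde Z$ are independent $N(0,I_d)$ vectors.

**Lemma 5.** *For large $N$ and $T$, every thin set $S$ has a function $\chi_S:\mathbb R^d\to[1/2,3/2]$ with the following properties.*

*(1) $\mathbb E\chi_S(y+Z)=1$ for every $y\in S$.*

*(2) Let $y_t$, $t\in\mathcal T$, be independent $N(\mu_t,\Xi)$ vectors. Suppose that $\Xi/N\to\lambda I_d$, $\max_t|\mu_t|=O(\sqrt{NL})$ and*

$$\inf_{G_0(y)\le\gamma NL}\ \sum_{t\in\mathcal T}\exp\Big(-\frac{|y-\mu_t|^2}{2\lambda N}\Big)\ge T^{1-\gamma/2-o(1)}.\tag{8}$$

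*Then eventually $\mathbb E\prod_{t\in\mathcal T}\chi_S(y_t)^{-1}\le\exp(-T^{1-\gamma-\delta})$ for all thin $S$.*

*The function $\chi_S$ is constructed from $(S,V,\gamma,\delta,N,T)$ alone. The lemma remains true if $V$ is replaced throughout by a sequence of ordered diagonal matrices converging to $V$.*

**Proof.** All constants here and in Lemmas 3 and 4 are locally uniform in $V$, which gives the last assertion.

Step (1): centres. Apply Lemma 4 to the forms that vanish on $S$. Put $R_0=\sqrt{\gamma NL}$. Let $\mathcal C$ consist of the points $Rc_i$, where $R$ is an integer in $[R_0-\sqrt N,R_0]$. Then

$$\#\mathcal C\ge(\sqrt N-1)c_0m^{d-1}\ge N^{d/2}/C.$$

Centres with different $R$ are at least $1/C$ apart. Centres with the same $R$ are at least $R/(Cm)\ge1/(C\sqrt L)$ apart.

Step (2): bumps that vanish on $S$. Choose $\kappa\in(0,1/6)$ with $\gamma/\{2(1-6\kappa)\}\le\gamma/2+\delta/3$. Put

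$$\omega=\frac{mA}{R_0-\sqrt N},\qquad B=\exp\Big(\frac{2\omega^2}{1-6\kappa}\Big).$$

Then $\omega^2=(1+o(1))\gamma L/8$, so $B^2\le T^{\gamma/2+\delta/3+o(1)}$.

For $c=Rc_i\in\mathcal C$ define the entire function $\phi_c$ by

$$\phi_c(c+\zeta)=F_{p_i,c}(\zeta)^2e^{-\kappa\zeta'\zeta}.$$

It is nonnegative on $\mathbb R^d$, vanishes on $S$ and equals one at $c$. Since $m/R^2=O(N^{-1/2})$, Lemma 3 gives, for large $N$,

$$|\phi_c(c+a+ib)|\le e^{2\omega|b|-\kappa|a|^2/2+2\kappa|b|^2}\le Be^{-\kappa|a|^2/2+(1/2-\kappa)|b|^2}.\tag{9}$$

The second inequality uses $2\omega|b|\le(1/2-3\kappa)|b|^2+\log B$. By the first inequality, $|\phi_c|\le C$ on the complex ball of radius $L^{-1/2}$ about $c$. Cauchy's estimate then gives $\phi_c\ge1/2$ on the real ball of radius $1/(C\sqrt L)$ about $c$.

Step (3): removing the noise. Let $\psi(y)=\sum_{c\in\mathcal C}\mathbb E\phi_c(y+i\tilde Z)$. It is real because $\tilde Z$ is symmetric. By (9) and the separation of the centres,

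$$|\psi(y)|\le CB\sum_ce^{-\kappa|y-c|^2/2}\le CBL^{d/2}.\tag{10}$$

The law of $Z+i\tilde Z$ is invariant under multiplication by complex numbers of modulus one. The mean value property, with integrability supplied by (9), therefore gives

$$\mathbb E\psi(y+Z)=\sum_c\phi_c(y).\tag{11}$$

Set $\eta=T^{-\delta/3}B^{-2}$ and $\chi_S=1+\eta\psi$. Its range is as claimed by (10), and (11) proves part (1).

Step (4): power. Let $n_t(c)=N^{-d/2}\exp\{-|c-\mu_t|^2/(2\lambda N)\}$. Consider a Gaussian density with mean $\mu_t$ and covariance $\lambda N(I_d+o(1))$. Within distance one of a centre $c$ it equals $T^{o(1)}n_t(c)$, uniformly in $t$ and $c$. This is because the two exponents are $O(L)$ and differ by $o(L)$.

Write $y_t$ as the sum of an $N(\mu_t,\Xi-I_d)$ vector and an independent $Z$. By (11) and the lower bound on $\phi_c$,

$$\mathbb E\psi(y_t)\ge T^{-o(1)}\sum_cn_t(c).$$

Next, $\mathbb Ee^{-\kappa|y_t-c|^2/2}$ is a constant times $\varphi_{\Xi+I_d/\kappa}(c-\mu_t)$. So (10) gives

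$$\mathbb E\psi(y_t)^2\le T^{o(1)}B^2\sum_cn_t(c).$$

We have $(1+x)^{-1}\le1-x+2x^2$ for $x\ge-1/2$, and $\eta B^2=T^{-\delta/3}$. Hence

$$\mathbb E\chi_S(y_t)^{-1}\le\exp\Big\{-\eta T^{-o(1)}\sum_cn_t(c)\Big\}.$$

By (8) and Step (1), $\sum_t\sum_cn_t(c)\ge T^{1-\gamma/2-o(1)}$. Multiplying over $t$ gives the bound $\exp(-T^{1-\gamma-2\delta/3-o(1)})$, which proves part (2). ∎

**Lemma 6.** *Let $\mathcal T\subset\{1,\dots,T\}$ be nonrandom with at least $T/2$ elements. Let $H$ be a random matrix and $\mu_t$ random vectors such that*

$$H'H\to_pI_d,\qquad HVH'\to_pV,\qquad\max_t|\mu_t-\sqrt NHh_t|=o_p(\sqrt{NL}).$$

*Then, on events of probability tending to one, $\mu_t$ and $\Xi=\lambda NHH'$ satisfy the conditions of Lemma 5(2) with nonrandom $o$ and $O$ bounds. This remains true if $V$ in (8) is replaced by a consistent estimate.*

**Proof.** For $u\in\mathbb R^d$ let $k_t(u)=\exp\{-|\sqrt Lu-h_t|^2/(2\lambda)\}\in(0,1]$. Its mean is

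$$(2\pi\lambda)^{d/2}\varphi_V(\sqrt Lu),$$

a constant multiple of $T^{-G_0(u)/2}$.

The correlation between square integrable functions of two jointly Gaussian vectors is at most their largest canonical correlation (Kolmogorov and Rozanov, 1960). The autocovariances of $h$ are summable, so $\mathrm{Var}\sum_tk_t(u)\le C\,\mathbb E\sum_tk_t(u)$. For fixed $u$ with $G_0(u)\le1$, Chebyshev's inequality shows that the sum exceeds half its mean w.p.a.1.

Also $\max_t|h_t|\le C\sqrt L$ w.p.a.1. On that event, $L^{-1}\log\sum_tk_t(u)$ has a bounded Lipschitz constant on $\{G_0\le1\}$. A finite net argument gives

$$\inf_{G_0(u)\le1}\Big\{L^{-1}\log\sum_tk_t(u)-1+G_0(u)/2\Big\}\ge-o_p(1).$$

For $G_0(y)\le(\gamma+o_p(1))NL$, take $u=H^{-1}y/\sqrt{NL}$. Uniformly in $y$ and $t$,

$$G_0(u)\le\gamma+o_p(1),\qquad|y-\mu_t|^2/N=|\sqrt Lu-h_t|^2+o_p(L).$$

This proves (8). The conditions on $\Xi$ and $\max_t|\mu_t|$ are immediate. Finally, each $o_p(1)$ term is bounded by a nonrandom null sequence w.p.a.1. ∎

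**Proof of Theorem 2.** Take $\gamma=1-\varepsilon/2$ and $\delta=\varepsilon/4$, and consider any sequence $P\in\mathcal M(J,d-1)$. Let $S$ be the union of the column spaces of the matrices $U'\Lambda_j$.

A product of $J$ nonzero linear forms vanishes on $S$. Its multiples of degree $m$ form a space of dimension $\binom{m-J+d-1}{d-1}$. Since $m-J\ge\varepsilon m/3$ eventually, $S$ is thin for a suitable $c_0$.

Under $P$, the stacked vector $(U'e_t)_{t\le T}$ has a covariance matrix $\Gamma\preceq I_{dT}$. Obtain $(y_t)$ by adding an independent $N(0,I_{dT}-\Gamma)$ vector to $(U'x_t)$. Applying this operation under both laws cannot increase their distance.

Under $P$, given the factors and states, the $y_t$ are independent normal vectors with covariance $I_d$ and means in $S$. Lemma 5(1) and Markov's inequality give

$$P\Big(\prod_t\chi_S(y_t)\ge T\Big)\le1/T.$$

Under $P_0$, condition on $h$, the errors and the added noise. The $y_t$ are then independent $N(\mu_t,\lambda NI_d)$ vectors, with $\max_t|\mu_t-\sqrt Nh_t|=O_p(\sqrt L)$. Lemma 6 with $H=I_d$ and Lemma 5(2) give

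$$P_0\Big(\prod_t\chi_S(y_t)<T\Big)\le o(1)+T\exp(-T^{1-\gamma-\delta})\to0.$$

The sequence $P$ was arbitrary, so the infimum tends to one. ∎

## C Proof of Theorem 3

Part (1): Take $\gamma=1/2$ and $\delta=1/4$. Forms of degree $m$ on $\mathbb R^d$ make up a space of dimension $\binom{m+d-1}{d-1}$. Vanishing on a subspace of dimension at most $d-k$ imposes at most $\binom{m+d-k-1}{d-k-1}$ linear conditions. A union of $J\le m^k/C$ such subspaces is therefore thin. The rest of the proof of Theorem 2 applies unchanged.

Part (2): Polynomials of degree at most $n$, restricted to the unit sphere of $\mathbb R^{k+1}$, form a space of dimension $O(n^k)$. By Carathéodory's theorem, some probability measure $\sum_j\pi_j\delta_{u_j}$ on the sphere with $O(n^k)$ atoms integrates all of them as the uniform law does. With $s_k$ the area of the sphere, define

$$\int F\,d\nu=s_k\sum_j\pi_j\int_0^\infty F(\rho u_j)\rho^k\,d\rho.$$

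Then $P_\nu$ has $O(n^k)$ regimes with $d-k$ factors each.

Write $e^{\rho u'\mu}=e^{\rho|\mu|\cos\vartheta}$. For $0<a\le1$, a contour shift bounds its $l$th Fourier coefficient in $\vartheta$ by $e^{\rho|\mu|\cosh a-|l|a}$. The partial sum of order $n$ is a polynomial of degree at most $n$ in $u$. The remainder is at most $2a^{-1}e^{\rho|\mu|\cosh a-na}$. Only the remainder contributes to $D$, so

$$\begin{aligned}|D(\mu)|&\le\frac{Ce^{-na}}a\int_0^\infty\rho^ke^{-\rho^2/2-|\mu|^2/2+\rho|\mu|\cosh a}d\rho\\&\le\frac{Ce^{-na}}a(1+|\mu|)^ke^{|\mu|^2\sinh^2a/2}.\end{aligned}$$

The vector $\hat\mu_1$ is centred Gaussian with covariance at most $CNI$. Take $a=a_1/\sqrt N$ with $a_1$ small and fixed. Then

$$\mathbb E_0D(\hat\mu_1)^2\le CN^{k+1}e^{-2a_1n/\sqrt N}.$$

This is $o(1/T)$ when $n$ is a large enough multiple of $\sqrt N\log(NT)$. Lemma 1 completes the proof. ∎

## D Proof of Theorem 4

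Step (1): the test. Take $\gamma=1-\alpha-\varepsilon/2$ and $\delta=\varepsilon/4$. Let $T_1=\lfloor T/2\rfloor$ and $\mathcal T=\{T_1+1,\dots,T\}$.

Let $\hat U$ contain orthonormal eigenvectors for the $d$ largest eigenvalues of

$$\hat S=\frac1{NT_1}\sum_{t\le T_1}x_tx_t',$$

arranged in increasing order. Let $\hat V$ be the diagonal matrix of these eigenvalues, rounded to multiples of $1/T$. The rounding makes every choice based on $\hat V$ measurable.

Take nets of mesh $(NT)^{-2}$ in the unit sphere of $\mathbb R^d$ and in $\{0\preceq\Gamma\preceq I_d\}$. Consider all pairs $(S,\Gamma)$ in which $S$ is a union of $J$ hyperplanes with normals in the first net and $\Gamma$ is in the second. There are at most

$$\exp\{CJ\log(NT)\}\le\exp(CT^\alpha L^2)$$

such pairs.

Construct each $\chi_S$ with $\hat V$ in place of $V$. If some construction is undefined, or violates the range condition or part (1) of Lemma 5, do not reject. Otherwise draw i.i.d. $N(0,I_d)$ vectors $Z_t$ and put

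$$y_t^\Gamma=\hat U'x_t+(I_d-\Gamma)^{1/2}Z_t.$$

Reject if $\max_{t\in\mathcal T}|\hat U'x_t|\le NT$ and $\prod_{t\in\mathcal T}\chi_S(y_t^\Gamma)\ge T$ for every pair.

Step (2): size. Let $P\in\mathcal M_{\rm ind}(J,d-1)$. Condition on all factors and states and on the first $T_1$ error vectors. For $t\in\mathcal T$, the $\hat U'x_t$ are independent $N(\bar y_t,\Gamma_0)$ vectors. Here $\Gamma_0\preceq I_d$, and the means lie in a union of $J$ hyperplanes.

If some $|\bar y_t|>2NT$, the first requirement for rejection has probability $o(1)$. Otherwise choose $(S,\Gamma)$ from the nets closest to the normals of these hyperplanes and to $\Gamma_0$. Each $\bar y_t$ is within $2/(NT)$ of a point $\tilde y_t\in S$.

The Kullback–Leibler divergence of the law of $(y_t^\Gamma)$ from $\bigotimes_tN(\tilde y_t,I_d)$ is then $O(T(NT)^{-2})$. Under the latter law, the product reaches $T$ with probability at most $1/T$. Pinsker's inequality shows that the rejection probability is $o(1)$, uniformly in $P$.

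Step (3): power. Under $P_0$, the law of large numbers and the bound on $\|E\|$ give $\|\hat S-UVU'\|=o_p(1)$. Hence $\hat V\to_pV$, and $H=\hat U'U$ satisfies $HVH'\to_pV$. Since $\|H\|\le1$ and $|\det H|\to_p1$, we also have $H'H\to_pI_d$.

Because $J\le(\gamma-\varepsilon/2)J^*$, w.p.a.1 all the sets $S$ are thin at the estimated degree and all constructions succeed. The bound on $\max_t|\hat U'x_t|$ also holds w.p.a.1.

Condition on everything except $\{\xi_t:t\in\mathcal T\}$. The $y_t^\Gamma$ are independent $N(\mu_t^\Gamma,\lambda NHH')$ vectors. Uniformly in $\Gamma$,

$$\max_t|\mu_t^\Gamma-\sqrt NHh_t|\le\max_t(|e_t|+|Z_t|)=O_p(\sqrt N+\sqrt L)=o_p(\sqrt{NL}).$$

Lemma 6 therefore holds on one event for all $\Gamma$. By Lemma 5(2) and a union bound, the probability of not rejecting is at most

$$o(1)+T\exp(CT^\alpha L^2-T^{\alpha+\varepsilon/4})\to0.\qquad∎$$

## E Proof of Proposition 1

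Under both $P_0$ and $P_J$, we have $x_t=\Lambda^0w_t+e_t$ with $\mathbb E|w_t|^2\le C$. Put $l_0=\sum_t\log\varphi(e_t)$. The condition on $g$ implies that $(\log N)/N=o(g)$ and $\|E\|^2/(NT)=o_p(g)$.

We need two bounds on the likelihood. Both use

$$x'(\Lambda\Lambda'+I_N)^{-1}x=\min_f\{|x-\Lambda f|^2+|f|^2\}.\tag{12}$$

For $x=x_t$ and $\Lambda=\Lambda_j$, this quantity is at least the squared distance from $e_t$ to the joint span of $\Lambda^0,\Lambda_1,\dots,\Lambda_J$. All log determinants are nonnegative, so

$$\hat l(r_1,\dots,r_J)\le l_0+\tfrac12\Big(2+\sum_jr_j\Big)\|E\|^2.\tag{13}$$

Taking one regime with loadings $\Lambda^0$, and $f=w_t$ in (12), gives

$$\hat l(2)\ge l_0-O_p(T\log N).\tag{14}$$

Part (1): Here $\beta=b(2)/2$. Let $J=\lceil C_1g^{-\beta}\rceil$, and use the loadings $\Lambda^0u(j\pi/J)$, $j=1,\dots,J$.

Project $f_t^0$ onto the nearest of the lines spanned by the $u(j\pi/J)$. The residual $\Delta_t$ satisfies $|\Delta_t|\le\pi|f_t^0|/(2J)$, and

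$$|e_t+\Lambda^0\Delta_t|^2\le|e_t|^2+|U'e_t|^2+2N|\Delta_t|^2.$$

Keep only the corresponding mixture component in each period. Since $\log J=O(\log N)$, (12) gives

$$\hat l(1,\dots,1)\ge l_0-O_p(T\log N)-\frac{\pi^2N}{4J^2}\sum_t|f_t^0|^2.$$

Combining this with (13),

$$PC(1,\dots,1)-PC(2)\ge g^{b(2)}-Jg-\frac{\pi^2(\mathrm{tr}V+o_p(1))}{4J^2}-o_p(g).$$

Because $b(2)<2/3$, we have $Jg=o(g^{b(2)})$. The difference is therefore positive w.p.a.1 when $C_1^2>\pi^2\mathrm{tr}V/4$.

Part (2): Here $\beta=1-b(2)$, so $Jg\ge2g^{b(2)}$. By (13) and (14),

$$PC(2)-PC(1,\dots,1)\ge Jg-g^{b(2)}-o_p(Jg)>0\quad\text{w.p.a.1}.$$

Take $C_0=\max\{C_1,2\}+1$, so that $J\le\bar J$ in both parts. In each case an admissible wrong specification has a strictly larger criterion than the true one w.p.a.1. ∎
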